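# Dimensionality reduction for all metric spaces: a Johnson–Lindenstrauss bound for practical measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Lindenstrauss asked whether every $n$-point metric space embeds with bounded distortion into some normed space of dimension $O(\log n)$. For worst case distortion the answer is negative. We show that for the average case measures of Bartal, Fandina and Neiman it is positive, even with distortion arbitrarily close to 1.

For every $\epsilon>0$ and finite $q\ge1$, every $n$-point metric space embeds with $\ell_q$-distortion $1+\epsilon$ into a normed space of dimension $O(\epsilon^{-2}\log n)+C(\epsilon,q)$. Here pairs are drawn uniformly or from a product distribution, the norm depends on the input, and our constant $C$ is of tower type. For small $\epsilon$ and large $n$, the first term is optimal up to a factor $O(\log(1/\epsilon))$. The second cannot be made polynomial in $1/\epsilon$: we show that the embedding theorem implies Roth's theorem on arithmetic progressions.

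We also characterize the families of metrics that admit such embeddings in *constant* dimension, for every accuracy and every weighting of the points. They are exactly the families whose balls have bounded VC dimension at every positive margin.

## 1 Introduction

*Metric dimensionality reduction* represents the points of a metric space by short vectors, so that the norm of a difference approximates a distance. For $n$ Euclidean points, the Johnson–Lindenstrauss (JL) lemma [18] achieves distortion $1+\epsilon$ in dimension $O(\epsilon^{-2}\log n)$. However, network distances, edit distances and many other dissimilarities are not Euclidean. Johnson and Lindenstrauss asked [18, Problem 3] whether dimension $O(\log n)$ and constant distortion are possible for every metric, if the norm may be chosen to suit it.

In the *worst case* they are not: distortion below 2 may require dimension $\Omega(n)$ [5], and distortion $D$ may require $n^{\Omega(1/D)}$ [21]. In applications, though, an embedding is usually judged by its *average* behavior. Following [13], Bartal, Fandina and Neiman [7] developed a theory of such criteria. They obtained average distortion $1+\epsilon$ for Euclidean inputs, but only an unspecified constant for general metrics. In this paper we obtain $1+\epsilon$ for all metrics.

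**Moments of distortion and relative error.** Let $F$ be an embedding (an injective map) of an $n$-point metric space $(X,d)$, $n\ge 2$, into a normed space. For $x\ne y$ let
$$expans_F(x,y)=\frac{\|F(x)-F(y)\|}{d(x,y)},\qquad dist_F(x,y)=\max\Big\{expans_F(x,y),\frac1{expans_F(x,y)}\Big\}.$$
Both are set to 1 when $x=y$.

**Definition 1** ([7]). *For a distribution $\Pi$ over pairs and $1\le q<\infty$, with norms taken in $L_q(\Pi)$,*
$$\ell_q\text{-}dist(F)=\|dist_F\|_q,\qquad REM_q(F)=\|dist_F-1\|_q,\qquad Energy_q(F)=\|expans_F-1\|_q .$$

By default $\Pi$ is uniform over distinct pairs. A *weighting* is a probability distribution $\mu$ on $X$ with full support, and a superscript $\mu$ means that $\Pi=\mu\times\mu$. We always have $Energy_q\le REM_q$ and $\ell_q\text{-}dist\le1+REM_q$, with equality in the latter for $q=1$. We therefore prove upper bounds for $REM_q$ and lower bounds for $Energy_1$.

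**Problem 1 (Dimension reduction for general metrics).** *Given $\epsilon$ and $q$, what is the least $k$ such that every $n$-point metric space embeds into some $k$-dimensional normed space with $REM_q\le\epsilon$? For which families of metrics is $k$ independent of $n$?*

Non-Euclidean norms must be allowed here, as the 4-cycle already shows.

**Upper bounds.** We prove that $k\le O(\epsilon^{-2}\log n)+C(\epsilon,q)$, with a tower-type constant $C$ (Theorem 1). The leading term is that of the JL lemma and does not depend on $q$. For an individual space, $\log n$ can be replaced by a margin VC dimension of its balls, with a coefficient depending on $\epsilon$ and $q$. This yields a characterization of the families that admit constant dimension under all weightings (Theorem 2 and Corollary 2).

**Lower bounds.** For small $\epsilon$ and large $n$ we prove $k=\Omega\big(\log n/(\epsilon^2\log(1/\epsilon))\big)$ (Theorem 3). We also show that no bound polynomial in $1/\epsilon$ and $\log n$ holds for all $n$ (Corollary 3). The obstruction comes from sets without three-term arithmetic progressions.

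**Related work.** Bourgain [10] first answered the question of [18] negatively. The upper bound of [19] and the lower bound of Matoušek [21] give dimension $n^{\Theta(1/D)}$ for fixed distortion $D$. Naor [23] extended the lower bound to Lipschitz maps that preserve only the average distance. That notion is also called average distortion, but unlike Definition 1 it bounds the expansion of every pair.

Embeddings that ignore a small fraction of the pairs originate in [20]. The closest results to ours are those of Abraham, Bartal and Neiman [1], who embed every metric into $\ell_2^{O(\log n)}$ with $\ell_q$-distortion $O(q)$, and of [7], who obtain $O(\sqrt q)$ in dimension $O(q)$. For Euclidean inputs and targets, the optimal dimension for $\ell_q$-distortion $1+\epsilon$ was determined in [6, 7]. For general metrics we know of no earlier sublinear bound on the dimension at average distortion $1+\epsilon$.

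All proofs appear in the appendices.

## 2 On the limitations of one-sided embeddings

Definition 1 lets an embedding contract some pairs and expand others, a freedom emphasized in [7]. Problem 1 has no logarithmic answer if either direction is forbidden, or if $\Pi$ is arbitrary.

**Claim 1.** *For each of the following statements, there are $n$-point metric spaces with $n$ arbitrarily large for which it holds in every target norm.*

1. *A non-contractive embedding with $\ell_1\text{-}dist\le1.005$ requires dimension $\Omega(n)$.*
2. *For a suitable $\Pi$, an embedding with $Energy_1\le0.01$ requires dimension $\Omega(n)$.*
3. *A non-expansive embedding with $\ell_1\text{-}dist\le D$ requires dimension $\frac12n^{\Omega(1/D)}$.*

The first two items adapt the counting method of [21]. The third is a consequence of [23].

## 3 Dimension reduction for general metrics: moment analysis

**Theorem 1.** *For every $0<\epsilon<1$ and $1\le q<\infty$ there is a constant $C(\epsilon,q)$ with the following property. For every $n$-point metric space $X$ and weighting $\mu$, there are a normed space of dimension at most*
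$$O(\epsilon^{-2}\log n)+C(\epsilon,q)$$
*and an embedding $F$ of $X$ into it with $REM_q^\mu(F)\le\epsilon$. The constant in the $O(\cdot)$ is absolute.*

The other criteria of [7] follow. Write $\hat d(x,y)=\|F(x)-F(y)\|$. Then $Stress_q=\|\hat d-d\|_q/\|d\|_q$ and $Stress^*_q=\|\hat d-d\|_q/\|\hat d\|_q$, and the $\sigma$-distortion is $\Phi_{\sigma,q,r}=\big\|expans_F/\|expans_F\|_r-1\big\|_q$.

**Corollary 1.** *With a dimension bound of the same form, every $n$-point metric space has a single embedding with $\ell_q\text{-}dist\le1+\epsilon$ for which $REM_q$, $Energy_q$, $Stress_q$, $Stress_q^*$ and $\Phi_{\sigma,q,r}$ (for all $1\le r\le q$) are at most $\epsilon$, under the uniform distribution.*

**Idea of the proof.** An embedding into a $k$-dimensional normed space amounts to a family of real functions on $X$ spanning a space of dimension $k$. For most pairs $(u,v)$ we need a function with $f(v)-f(u)\approx d(u,v)$. The difficulty is that all these functions must be nearly 1-Lipschitz outside *one common* small set of pairs.

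We partition $X$ into boundedly many blocks. For a block $A$, let $\ell_A(w)$ be a low quantile of the distance from $w$ to the points of $A$. This function is 1-Lipschitz, and $\ell_A(w)\le d(u,w)$ for most $u\in A$. By a regularity argument, most pairs $(u,v)\in A\times A'$ are either handled by the distance to a beacon, or satisfy
$$\ell_A(w)+\ell_{A'}(w)\ge(1-\epsilon)\,d(u,v)\quad\text{for every }w .$$
In the second case we change $\ell_A$ at two points, lowering it to 0 at $u$ and raising it to about $d(u,v)$ at $v$. The new function can stretch a pair $(v,w)$ only if $d(v,w)<\ell_{A'}(w)$. This is a rare event that *does not depend on $u$*. The same holds for pairs $(u,w)$.

Each function is thus one of boundedly many backgrounds plus two spikes. Nearly orthogonal vectors approximate all spikes in dimension $O(\epsilon^{-2}\log n)$. To control the moments on the exceptional pairs, we smooth the spikes and add a small multiple of the embedding of [7].

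## 4 Constant dimension: a characterization

**Definition 2.** *A set $Y\subseteq X$ is $\gamma$-shattered if there is $t>0$ such that for every $Y'\subseteq Y$, some $x\in X$ satisfies $d(x,y)\le t$ for $y\in Y'$ and $d(x,y)\ge(1+\gamma)t$ for $y\in Y\setminus Y'$. Let $vc_\gamma(X)$ be the largest size of such a set.*

This is the VC dimension of balls with a margin, in the sense of partial concept classes [4] (see also [17]). It is at most $\log_2n$, and at most the ordinary VC dimension of the balls of $X$.

**Theorem 2.**

1. *For every $0<\epsilon<1$ and $1\le q<\infty$ there are $\gamma>0$ and $C'$ such that every finite metric space $X$, with any weighting $\mu$, embeds with $REM_q^\mu\le\epsilon$ into a normed space of dimension at most $C'(1+vc_\gamma(X))$.*
2. *For every $0<\gamma\le1$, every finite $X$ has a weighting $\mu$ for which $Energy_1^\mu\le\gamma/1440$ requires dimension $\Omega(vc_\gamma(X)/\log(2/\gamma))$ in any norm.*

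**Corollary 2.** *For a family $\mathcal M$ of finite metric spaces, the following are equivalent.*

- *For all $\epsilon>0$ and finite $q\ge1$ there is $k$ such that every $X\in\mathcal M$, with every weighting $\mu$, embeds into a $k$-dimensional normed space with $REM^\mu_q\le\epsilon$.*
- *For every $\gamma>0$, $\sup_{X\in\mathcal M}vc_\gamma(X)<\infty$.*

For example, balls have bounded VC dimension in planar graphs and in graphs excluding a fixed minor [11, 14]. Their shortest-path metrics therefore embed with average distortion $1+\epsilon$ in dimension independent of their size.

## 5 Nearly tight lower bounds

**Theorem 3.** *For all sufficiently small $\epsilon$ and all even $n\ge2\epsilon^{-6}$, there is an $n$-point metric space with distances in $\{1,2,3\}$ for which $Energy_1\le\epsilon$ requires dimension $\Omega\big(\frac{\log n}{\epsilon^2\log(1/\epsilon)}\big)$ in any norm.*

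### 5.1 The additive term: arithmetic progressions

Call $A\subseteq\mathbb Z_N$ *progression-free* if $a_1+a_2=2a$ with $a_1,a_2,a\in A$ implies $a_1=a_2$.

**Theorem 4.** *Let $N$ be odd and let $A\subseteq\mathbb Z_N$ be progression-free, with $|A|$ larger than an absolute constant. There is a metric space on $3N|A|$ points for which $Energy_1\le|A|/(200N)$ requires dimension $\Omega(|A|)$ in any norm.*

If $|A|\ge\beta N$, then Corollary 1 and Theorem 4 give $\beta N=O_\beta(\log N)$. Hence $N$ is bounded in terms of $\beta$, which is Roth's theorem. Behrend's construction [9] gives a quantitative consequence.

**Corollary 3.** *For all sufficiently small $\epsilon$, there is a metric space on $(1/\epsilon)^{O(\log(1/\epsilon))}$ points for which $Energy_1\le\epsilon$ requires dimension $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ in any norm.*

## 6 Discussion

For the measures of [7], the logarithmic dimension sought by Johnson and Lindenstrauss is attainable for every metric. For fixed $q$, fixed small $\epsilon$ and $n\to\infty$, Theorems 1 and 3 determine the answer to the first question of Problem 1 up to a factor $O(\log(1/\epsilon))$.

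These are existence results. The norm may have a long description, and we do not claim a practical algorithm. The main open question is the growth of $C(\epsilon,1)$, which lies between a Behrend-type function and a tower.

## A Preliminaries

In Appendices A and B we fix $(X,d,\mu)$, $q\ge1$ and $0<\epsilon\le1/100$. We construct an embedding with $REM^\mu_q\le35\epsilon$, and the theorems follow by rescaling $\epsilon$. Two more parameters, $0<\delta\le\eta\le1/10$, will be chosen at the end as functions of $\epsilon$ and $q$. Balls $B(x,t)$ are closed.

**A coarse embedding.** By [7, Corollary 9], which builds on [1], every finite metric space embeds into $\ell_2^{O(p)}$ with $\ell_p$-distortion $O(\sqrt p)$, for every $p\ge1$. We need a weighted form.

**Lemma 1.** *There is $G:X\to\ell_2^{O(q)}$ with $\|dist_G\|_{L_{2q}(\mu\times\mu)}\le K$, where $K\ge1$ depends only on $q$.*

*Proof.* Replace each $x$ by $\lceil n\mu(x)\rceil$ copies, whose mutual distance is the least distance in $X$. This gives a metric space on at most $2n$ points. Embed it with $p=2q$, and let $G(x)$ be the image of a random copy of $x$. The expectation of $\sum_{x\ne y}\mu(x)\mu(y)\,dist_G(x,y)^p$ is at most $n^{-2}$ times the sum of $dist^p$ over ordered pairs of distinct copies, hence at most $4\cdot O(\sqrt p)^p$. The diagonal contributes at most 1. ∎

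**Local radii and beacons.** Let
$$r(x)=\min\{t\ge0:\mu(B(x,t))\ge\delta\}.$$
This function is 1-Lipschitz. A pair $x\ne y$ is *near* if $d(x,y)<\max\{r(x),r(y)\}$, and *far* otherwise. Near pairs have measure at most $2\delta$.

We use a density net, as in [12]. Scan the points in increasing order of $r$, and select $x$ if $B(x,r(x))$ is disjoint from the balls selected earlier. The selected points form a set $S$ of *beacons* with
$$|S|\le1/\delta,\qquad d(x,S)\le2r(x)\quad\text{for all }x .$$

Let $\Lambda(x,y)=\ln\big(2/\mu(B(x,d(x,y)))\big)$. For fixed $x$, the points $y$ with $\mu(B(x,d(x,y)))\le p$ have measure at most $p$. Thus $\Pr[\Lambda\ge\lambda]\le2e^{-\lambda}$, and integrating gives
$$\|\Lambda\|_{L_{2q}(\mu\times\mu)}\le4q. \tag{1}$$

## B Moment analysis: proof of the upper bound

### B.1 Cores and bumps

The next lemma uses region growing with a seed volume, as in [16].

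**Lemma 2.** *There are a set $Z\subseteq X$ of centers and, for each $z\in Z$, a core $X_z\ni z$ and a function $b_z:X\to[0,1]$, such that:*

1. *$b_z=1$ on $X_z$, the sets $\{b_z>0\}$ are pairwise disjoint, and $\{b_z>0\}\subseteq B(z,\epsilon r(z))$;*
2. *the cores have total measure at least $1-2\eta$;*
3. *if $b_z(x)>0$, then $r(z)|b_z(x)-b_z(y)|\le\frac{64}{\epsilon\eta}\Lambda(x,y)\,d(x,y)$ for all $y$.*

*Proof.* Make each $z$ with $r(z)=0$ a center, with $X_z=\{z\}$ and $b_z=\mathbf 1_{\{z\}}$. Put $s(x)=\epsilon r(x)$ and $a(x)=\mu(B(x,s(x)/8))$. Start with $Y=\{x:r(x)>0\}$ and repeat the following step until $Y$ is empty.

Choose $z\in Y$ maximizing $a(z)$, and set
$$J_z=\Big\lceil\frac2\eta\ln\frac2{a(z)}\Big\rceil,\quad h_z=\frac{s(z)}{4J_z},\quad R_i=\frac{s(z)}2+ih_z,\quad V_i=a(z)+\mu(Y\cap B(z,R_i)).$$
Since $a(z)\le V_i\le2$ and $(1+\eta)^{J_z}\ge2/a(z)$, some $0\le i<J_z$ has $V_{i+1}\le(1+\eta)V_i$. Define
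$$X_z=Y\cap B(z,R_i),\qquad b_z(x)=\big(1-4d(x,X_z)/h_z\big)_+,$$
and delete $B(z,R_{i+1})$ from $Y$.

*Item 1.* We have $\{b_z>0\}\subseteq B(z,s(z))$, and $r$ is positive on this ball. Suppose that $z'$ is chosen after $z$ and that their supports meet. Then $d(z,z')\le s(z)+s(z')$, which gives $r(z')\le2r(z)$. Also $a(z')\le a(z)$, so $h_{z'}\le2h_z$. It follows that $d(X_z,X_{z'})<3h_z/4$. This is impossible, since $X_z\subseteq B(z,R_i)$ and $X_{z'}$ avoids $B(z,R_{i+1})$.

*Item 2.* The step for $z$ deletes measure at most $\eta(a(z)+\mu(X_z))$ outside $X_z$. If $z'$ is chosen later, then $s(z)<2d(z,z')$ and hence $s(z')<3d(z,z')$. So the balls $B(z,s(z)/8)$ are disjoint, and $\sum_za(z)\le1$. The total loss is at most $2\eta$.

*Item 3.* Assume $r(z)>0$. If $d(x,y)>s(z)/20$, the left side is at most $r(z)<20d(x,y)/\epsilon$, and we use $\Lambda\ge\ln2$.

Otherwise choose $p\in X_z$ with $d(x,p)\le s(z)/16$. Since $s(p)\ge(1-\epsilon)s(z)$, we have $B(x,d(x,y))\subseteq B(p,s(p)/8)$. The latter ball has measure $a(p)\le a(z)$, so $J_z\le\frac4\eta\Lambda(x,y)$. Finally, $r(z)b_z$ is $(16J_z/\epsilon)$-Lipschitz. ∎

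Give $Z$ the measure $\nu(z)=\mu(X_z)$, and measure pairs of centers by $\nu\times\nu$. If $r(z)>0$ then $\nu(z)<\delta$. At most $1/\delta$ centers have $r(z)=0$.

### B.2 Scales and blocks

Call a pair of distinct centers *critical* if
$$\tfrac12\max\{r(z),r(z')\}\le d(z,z')\le\tfrac1\epsilon\min\{r(z),r(z')\}.$$
Its *scale* is the integer power $t$ of $1+\epsilon$ with $t\le d(z,z')<(1+\epsilon)t$. Let $E_t$ be the set of ordered critical pairs of scale $t$, and let $p_t$ be its measure.

Only boundedly many scales matter. Both endpoints of a pair in $E_t$ have $r\in[\epsilon t,4t]$. Therefore
$$\sum_t\sqrt{p_t}\le\sum_t\nu\{z:\epsilon t\le r(z)\le4t\}\le L:=1+\log_{1+\epsilon}(4/\epsilon).$$
Call $t$ *popular* if $\sqrt{p_t}\ge\eta/L$. There are at most $T:=\lceil L^2/\eta\rceil$ popular scales. The remaining scales satisfy $\sum p_t\le(\eta/L)\cdot L=\eta$.

For a nonempty $A\subseteq Z$, define the nonnegative 1-Lipschitz function
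$$\ell_A(w)=\min\{t\ge0:\nu(A\cap B(w,t))\ge\eta\,\nu(A)\},\qquad w\in X .$$
By definition,
$$\nu\{z\in A:d(z,w)<\ell_A(w)\}\le\eta\,\nu(A)\qquad\text{for every }w. \tag{2}$$

Given a partition of $Z$ into *blocks*, let $[z]$ denote the block of $z$. Call a triple $(A,A',t)$ *valid* if $A\ne A'$ are blocks, $t$ is popular, and
$$\ell_A(w)+\ell_{A'}(w)\ge t\qquad\text{for every }w\in X. \tag{3}$$

**Lemma 3.** *There is a partition of $Z$ into at most $M=M(\epsilon,\eta,\delta)$ blocks such that:*

1. *the pairs with $d(z,z')<\ell_{[z]}(z')$ have measure at most $\eta$;*
2. *the centers with $\ell_{[z]}(z)>4r(z)$ have measure at most $\eta$;*
3. *the critical pairs $(z,z')$ whose scale $t$ does not make $([z],[z'],t)$ valid have measure at most $5\eta$.*

*Proof.* Make each center with $r=0$ a block. Group the other centers by a nearest beacon. Cut each group into pieces of measure at most $2\eta$, at most one of which is lighter than $\eta$. This gives at most $2/\delta+1/\eta$ blocks.

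We refine this partition by Szemerédi's energy increment argument. Let $p_t(A,A')$ be the density of $E_t$ in $A\times A'$. Call $(A,A')$ *defective* if, for some popular $t$ with $p_t(A,A')\ge\eta/T$, there are $U\subseteq A$ and $U'\subseteq A'$ with
$$\nu(U)\ge\eta\nu(A),\qquad\nu(U')\ge\eta\nu(A'),\qquad(U\times U')\cap E_t=\emptyset .$$
The energy $\sum_{t\text{ popular}}\sum_{A,A'}\nu(A)\nu(A')p_t(A,A')^2$ lies in $[0,1]$, since the sets $E_t$ are disjoint.

Suppose the defective rectangles $A\times A'$ have total measure more than $\eta$. Refine the partition by one witness $U,U'$ for each of them. By orthogonality of conditional expectations, the energy increases by the sum over $t$ of the squared $L_2$ distance between the old and new density functions. On $U\times U'$ the relevant density drops from at least $\eta/T$ to 0. So the increase is at least $\eta\cdot\eta^2(\eta/T)^2$.

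Each step turns $m$ blocks into at most $m4^m$. After at most $T^2/\eta^5$ steps, the defective rectangles have measure at most $\eta$. We take this partition.

Item 1 follows from (2). For item 2, all points of a block $A$ share a nearest beacon $s$. If $z\in A$ has $d(z,s)\ge\ell_A(s)$, then
$$\ell_A(z)\le\ell_A(s)+d(z,s)\le2d(z,s)\le4r(z).$$
Now apply (2) with $w=s$.

For item 3, discard the critical pairs that:

- have an unpopular scale (measure at most $\eta$);
- lie within one block (at most $2\eta$);
- have a popular scale of density below $\eta/T$ in their rectangle (at most $\eta$); or
- lie in a defective rectangle (at most $\eta$).

Consider a remaining pair, of scale $t$ in $A\times A'$, and any $w\in X$. The sets $U=A\cap B(w,\ell_A(w))$ and $U'=A'\cap B(w,\ell_{A'}(w))$ have relative measure at least $\eta$. So $U\times U'$ contains a pair $(u,u')\in E_t$, and $t\le d(u,u')\le\ell_A(w)+\ell_{A'}(w)$. ∎

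### B.3 Classes

We next group the centers into classes that can share a spike. This is needed only for Theorem 2. For Theorem 1 one may take every class to be a single center.

Write $d_t=\min\{d,2t\}$ and $\tau=\epsilon\eta/T$. Let $N_0\le n$ be the least number such that, for each popular $t$, the set $Z$ has a partition into at most $N_0$ parts satisfying
$$\int|d_t(z,w)-d_t(u,w)|\,d\nu(w)\le\tau t\qquad\text{whenever $z,u$ lie in one part.} \tag{4}$$

Call $z$ *proper* if $r(z)>0$ and $\ell_{[z]}(z)\le4r(z)$. For a proper $z$ and each valid triple $(A,[z],t)$, put
$$\alpha(z)=\frac{\ell_{[z]}(z)}{r(z)},\qquad\beta_{A,t}(z)=\frac{(t-\ell_A(z))_+}{r(z)} .$$
By (3), $0\le\beta_{A,t}(z)\le\alpha(z)\le4$.

Put two centers in the same *class* if they agree in their block, in their part of each partition (4), in being proper or not, and, if proper, in all the values $\lfloor\alpha/\epsilon\rfloor$ and $\lfloor\beta_{A,t}/\epsilon\rfloor$. The number of classes is
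$$N_1\le\min\big\{n,\ 2M(1+4/\epsilon)^{1+MT}N_0^T\big\}. \tag{5}$$

For classes $P,P'$, let $med(P,P')$ be a median of $d$ on $P\times P'$ with respect to $\nu\times\nu$. A pair $(z,z')\in P\times P'$ is *typical* if
$$\big|d_t(z,z')-\min\{med(P,P'),2t\}\big|\le\epsilon t\qquad\text{for every popular }t. \tag{6}$$

**Lemma 4.** *The pairs that are not typical have measure at most $2\eta$.*

*Proof.* Fix $t$. Given $(z,z')$, draw $u$ and $u'$ independently, proportionally to $\nu$, from the classes of $z$ and $z'$. The number $\min\{med(P,P'),2t\}$ is a median of $d_t$ on $P\times P'$, so it minimizes the mean absolute deviation. Hence the integral of the left side of (6) is at most that of
$$\mathbb E|d_t(z,z')-d_t(u,u')|\le\mathbb E|d_t(z,z')-d_t(u,z')|+\mathbb E|d_t(u,z')-d_t(u,u')| .$$
By (4), each of the two terms has integral at most $\tau t$. Markov's inequality and a sum over $t$ give the bound $2T\tau/\epsilon=2\eta$. ∎

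### B.4 The embedding

Choose unit vectors $\xi_P\in\mathbb R^{k_1}$, one for each class, with $|\langle\xi_P,\xi_{P'}\rangle|\le\epsilon$ for $P\ne P'$. Normalized random sign vectors achieve this with $k_1=O(\epsilon^{-2}\log(2N_1))$. Writing $P(z)$ for the class of $z$, define
$$\psi(x)=\sum_{z\in Z}r(z)\,b_z(x)\,\xi_{P(z)} .$$

Let $\mathcal F$ consist of the following functions on $X$.

- The functions $d(\cdot,s)$ for $s\in S$.
- For each valid $(A,A',t)$ and all proper classes $P\subseteq A$, $P'\subseteq A'$ with $med(P,P')\ge(1-\epsilon)t$, the function
$$f_{P,P',t}=\ell_A-\alpha(u)\langle\xi_P,\psi\rangle+\beta_{A,t}(u')\langle\xi_{P'},\psi\rangle ,$$
where $u\in P$ and $u'\in P'$ are fixed representatives.

All of them lie in the span of the beacon distances, the functions $\ell_A$ and the coordinates of $\psi$. Since row rank equals column rank, the vectors $F_0(x)=(f(x))_{f\in\mathcal F}$ span a subspace of $\ell_\infty^{\mathcal F}$ of dimension at most $1/\delta+M+k_1$. Put
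$$\rho(x,y)=\|F_0(x)-F_0(y)\|_\infty=\max_{f\in\mathcal F}|f(x)-f(y)| .$$

Let $\theta=\epsilon/K$. Our embedding is $F=(F_0,\theta G)$, into the $\ell_\infty$-sum of this subspace and $\ell_2^{O(q)}$. Thus
$$\|F(x)-F(y)\|=\max\{\rho(x,y),\ \theta\|G(x)-G(y)\|_2\},$$
and the dimension is at most
$$O\big(\epsilon^{-2}\log(2N_1)\big)+1/\delta+M+O(q). \tag{7}$$

**Lemma 5.** *Every far pair has $\rho(x,y)\le33\,d(x,y)$. Every pair has*
$$\rho(x,y)\le\Big(1+\frac{512}{\epsilon\eta}\big(\Lambda(x,y)+\Lambda(y,x)\big)\Big)d(x,y).$$

*Proof.* Each $f\in\mathcal F$ satisfies $|f(x)-f(y)|\le d(x,y)+8\|\psi(x)-\psi(y)\|_2$. At most one $z$ has $b_z(x)>0$, and that $z$ has $r(z)\le2r(x)$. So $\|\psi(x)\|_2\le2r(x)$, which proves the first bound. At most two centers contribute to $\psi(x)-\psi(y)$, and Lemma 2(3) proves the second. ∎

Call a far pair $(x,y)$ *good* if $x\in X_z$ and $y\in X_{z'}$ for centers satisfying:

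- **(G1)** $d(z,z')\ge\ell_{[z]}(z')$ and $d(z,z')\ge\ell_{[z']}(z)$;
- **(G2)** $\ell_{[z]}(z)\le4r(z)$ and $\ell_{[z']}(z')\le4r(z')$;
- **(G3)** both $(z,z')$ and $(z',z)$ are typical;
- **(G4)** if $(z,z')$ is critical of scale $t$, then $([z],[z'],t)$ is valid.

By Lemmas 2–4, the far pairs that are not good have measure at most $(4+2+2+4+5)\eta=17\eta$.

**Lemma 6.** *Every good pair has $|\rho(x,y)-d(x,y)|\le24\epsilon\,d(x,y)$.*

*Proof.* Write $\Delta=d(x,y)$. The pair is far and $d(x,z)\le\epsilon r(z)$, and similarly for $y$ and $z'$. Hence
$$r(z),r(z')\le1.02\,\Delta,\qquad|d(z,z')-\Delta|\le3\epsilon\Delta. \tag{8}$$

For $f=f_{P,P',t}$ with $P\subseteq A$ and $P'\subseteq A'$, define an idealized function on $Z$ by
$$f^\circ=0\ \text{ on }P,\qquad f^\circ=\max\{t,\ell_A\}\ \text{ on }P',\qquad f^\circ=\ell_A\ \text{ elsewhere}.$$
We have $\psi(x)=r(z)\xi_{P(z)}$ and $|\ell_A(x)-\ell_A(z)|\le\epsilon r(z)$. In the formula for $f(x)$, an inner product term belonging to a class other than $P(z)$ has absolute value at most $4\epsilon r(z)$. In a term belonging to $P(z)$, replacing the representative by $z$ changes the value by at most $\epsilon r(z)$. Therefore
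$$|f(x)-f^\circ(z)|\le9\epsilon r(z),\qquad|f(y)-f^\circ(z')|\le9\epsilon r(z'). \tag{9}$$

*Upper bound.* We claim that $|f^\circ(z)-f^\circ(z')|\le d(z,z')/(1-2\epsilon)$. Up to exchanging $z$ and $z'$, there are four cases.

- Both lie in $P$, both lie in $P'$, or both lie outside $P\cup P'$. Each of the three formulas defining $f^\circ$ is 1-Lipschitz.
- $z\in P$ and $z'\notin P\cup P'$. The difference is $\ell_A(z')$, which is at most $d(z,z')$ by (G1).
- $z\in P'$ and $z'\notin P\cup P'$. By (3) and (G1), $t-\ell_A(z')\le\ell_{A'}(z')\le d(z,z')$. Since also $|\ell_A(z)-\ell_A(z')|\le d(z,z')$, we get $|\max\{t,\ell_A(z)\}-\ell_A(z')|\le d(z,z')$.
- $z\in P$ and $z'\in P'$. The difference is $\max\{t,\ell_A(z')\}$. Here $\ell_A(z')\le d(z,z')$ by (G1). Also $d(z,z')\ge(1-2\epsilon)t$, by (6) and $med(P,P')\ge(1-\epsilon)t$.

The beacon functions are 1-Lipschitz. So the claim, (8) and (9) give $\rho(x,y)\le(1+24\epsilon)\Delta$.

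*Lower bound.* By (8), $z\ne z'$ and $d(z,z')\ge\frac12\max\{r(z),r(z')\}$. If $(z,z')$ is not critical, we may therefore assume $r(z)<\epsilon d(z,z')$. Some beacon $s$ has $d(x,s)\le3r(z)$, and then
$$\rho(x,y)\ge d(y,s)-d(x,s)\ge\Delta-2d(x,s)\ge(1-7\epsilon)\Delta .$$

Now let $(z,z')$ be critical of scale $t$. Its classes $P,P'$ are proper by (G2), its triple is valid by (G4), and $med(P,P')\ge(1-\epsilon)t$ by (6). So $f=f_{P,P',t}$ belongs to $\mathcal F$. It satisfies $f^\circ(z')-f^\circ(z)\ge t\ge(1-4\epsilon)\Delta$, and (8) and (9) give $\rho(x,y)\ge(1-24\epsilon)\Delta$. ∎

### B.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* On good pairs, Lemma 6 gives $dist_F-1\le32\epsilon+\theta\,dist_G$. On every pair of distinct points, $dist_F\le\rho/d+dist_G/\theta$. The diagonal contributes nothing to $REM_q^\mu$.

Apply the Cauchy–Schwarz inequality separately on the far pairs that are not good and on the near pairs. By Lemma 1, Lemma 5 and (1),
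$$REM_q^\mu(F)\le33\epsilon+\Big(33+\frac{K^2}\epsilon\Big)(17\eta)^{\frac1{2q}}+\Big(1+\frac{K^2}\epsilon+\frac{4096\,q}{\epsilon\eta}\Big)(2\delta)^{\frac1{2q}} .$$
Choose $\eta$ to make the second term at most $\epsilon$. Then choose $\delta\le\eta$ to make the third term at most $\epsilon$. Both choices, and hence $T$, $\tau$ and $M$, depend only on $\epsilon$ and $q$. The dimension bound follows from (7) and $N_1\le n$. ∎

*Proof of Corollary 1.* Let $u$ be the uniform weighting and let $W=\mathbb E_{u\times u}\,d^q$. Choose $o\in X$ with $\mathbb E_u\,d(\cdot,o)^q\le W$. Let $u_o$ be the distribution proportional to $d(\cdot,o)^q$, and apply Theorem 1 with $\mu=(u+u_o)/2$.

The uniform distribution on distinct pairs is at most $8\,\mu\times\mu$, so $Energy_q\le REM_q\le8\epsilon$. It follows that $\big|\|expans_F\|_r-1\big|\le8\epsilon$ for $r\le q$, and so $\Phi_{\sigma,q,r}=O(\epsilon)$.

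Since $d(x,y)^q\le2^{q-1}\big(d(x,o)^q+d(y,o)^q\big)$, we have
$$\frac{d^q}W\,(u\times u)\le2^{q-1}(u_o\times u+u\times u_o)\le2^{q+1}\mu\times\mu .$$
Integrating $|expans_F-1|^q$ gives $Stress_q\le4\epsilon$. Finally, $Stress_q^*\le Stress_q/(1-Stress_q)$. Rescaling $\epsilon$ completes the proof. ∎

## C Constant dimension: proof of Theorem 2

**Upper bound.** A class of $[0,1]$-valued functions *$\sigma$-shatters* a set $W$ if there is $h:W\to\mathbb R$ with the following property: for each $W'\subseteq W$, some function of the class is at most $h$ on $W'$ and at least $h+\sigma$ on $W\setminus W'$. Let $fat_\sigma$ be the largest size of such a set. Mendelson and Vershynin [22] proved that, for any probability measure and $0<\zeta<1$, the class is covered by $(2/\zeta)^{O(fat_{c\zeta})}$ balls of radius $\zeta$ in $L_2$. Here $c>0$ is an absolute constant.

Apply this to the functions $d_t(z,\cdot)/2t$ for $z\in Z$, with the measure $\nu/\nu(Z)$ and $\zeta=\tau/4$. The cover yields a partition satisfying (4).

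Put $\sigma=c\tau/4$ and $\gamma=\sigma/2$, and suppose that these functions $\sigma$-shatter $W$. Then $0\le h\le1-\sigma$. Round each $h(w)$ up to a positive multiple of $\gamma$. At least $\gamma|W|$ points receive the same value $a$, and $a<1$. On these points the two alternatives imply $d\le2ta$ and $d\ge2t(a+\gamma)\ge(1+\gamma)2ta$, respectively. So they are $\gamma$-shattered in the sense of Definition 2, and $fat_\sigma\le vc_\gamma(X)/\gamma$.

Thus $\log N_0=O_{\epsilon,q}(vc_\gamma(X))$, and item 1 follows from (5) and (7).

**Lower bound.** Let $Y$ be $\gamma$-shattered at radius $t$, with $|Y|=m=vc_\gamma(X)$. We may assume that $m$ exceeds an absolute constant. Let $X'$ contain one witness for each of the $2^m$ subsets of $Y$. Let $\mu$ be the average of the uniform distributions on $X$, $X'$ and $Y$.

Suppose that $F$ has $Energy^\mu_1\le\gamma/1440$ in dimension $k$. Call a pair *accurate* if $|expans_F-1|\le\gamma/4$. By Markov's inequality, at most a $1/40$ fraction of $X'\times Y$ is inaccurate. So at least half of the witnesses form at most $m/20$ inaccurate pairs with $Y$. Keep those among them whose subset has more than $m/20$ elements. At least $2^{m-2}$ witnesses remain, and each is mapped within $2t$ of $F(Y)$.

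An accurate pair $(x,y)$ has embedded distance at most $(1+\gamma/4)t$ if $y$ lies in the subset of $x$, and at least $(1+\gamma/2)t$ otherwise. Hence two remaining witnesses whose subsets differ in more than $m/10$ elements are mapped at least $\gamma t/4$ apart.

A Hamming ball of radius $m/10$ has at most $2^{m/2}$ elements. A greedy choice therefore gives at least $2^{m/2-2}$ witnesses whose images are pairwise $\gamma t/4$ apart. Comparing volumes gives $2^{m/2-2}\le m(17/\gamma)^k$, which proves item 2. ∎

Corollary 2 follows directly from the two items.

## D Lower bounds

We use a robust form of the counting argument of [3]. The *pattern* of a real matrix $W$ is the 0/1 matrix $\mathbf 1[W_{ij}\ge0]$. A *norming functional* of a vector $v$ is a linear functional $g$ of norm 1 with $g(v)=\|v\|$.

**Lemma 7.** *There is $c_0>0$ such that for all large $m$, some $H\in\{0,1\}^{m\times m}$ has both of the following properties.*

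1. *Any two columns have at least $m/5$ common ones.*
2. *$H$ differs in more than $m^2/4$ entries from the pattern of every real matrix of rank at most $c_0m$.*

*Proof.* Choose $H$ uniformly at random. Item 1 holds with probability $1-o(1)$ by Hoeffding's inequality.

Let $p=\lfloor c_0m\rfloor+1$. Adding a small positive constant to all entries shows that each pattern in item 2 is the strict sign pattern of a matrix of rank at most $p$. The entries of such a matrix are $m^2$ quadratic polynomials in $2pm$ variables. Warren's theorem [25] bounds the number of their strict sign patterns by $(4em/p)^{2pm}$, which is at most $e^{m^2/16}$ for small $c_0$. Each pattern is within $m^2/4$ entries of $H$ with probability at most $e^{-m^2/8}$. ∎

### D.1 Proof of Claim 1

Take vertices $u_i,v_i,w_l$ for $i,l\in[m]$. Join $w_l$ to $u_i$ if $H_{il}=1$, and to $v_i$ otherwise. Let $d$ be the graph distance truncated at 3, so that $d(u_i,v_i)=3$.

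Given an embedding $F$ in dimension $k$, let $g_i$ be a norming functional of $F(u_i)-F(v_i)$. The matrix
$$W_{il}=g_i\Big(F(w_l)-\tfrac12\big(F(u_i)+F(v_i)\big)\Big) \tag{10}$$
has rank at most $k+1$. Suppose that $\|F(u_i)-F(v_i)\|\ge2.7$ and that the edge corresponding to $(i,l)$ has embedded length at most $1.1$. Since $1.1<2.7/2$, the pattern of $W$ agrees with $H$ at $(i,l)$. If these two conditions fail for at most $m^2/4$ entries, Lemma 7 gives $k+1>c_0m$.

In item 1, the first condition always holds. The second fails for at most $0.05\binom{3m}2<m^2/4$ entries, by Markov's inequality.

In item 2, let $\Pi$ spread half its mass uniformly on the pairs $\{u_i,v_i\}$ and half uniformly on the $m^2$ edges. The failure fractions of the two conditions then sum to at most $0.2$.

For item 3, take a bounded-degree expander. By [23, Theorem 1], a non-expansive map of it into a $k$-dimensional normed space has mean embedded distance $O(\log(2k))$. At least three quarters of the pairs are at distance $\Omega(\log n)$, and at least half are contracted by a factor of at most $2D$. Hence $\log(2k)=\Omega(\log n/D)$. ∎

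### D.2 Proof of Theorem 3

The argument amplifies an error by taking powers, as in [2, 8].

Let $m=n/2$. Take points $x_i,y_j$ for $i,j\in[m]$. Set $d(x_i,y_j)=1$ if $H_{ij}=1$ and $d(x_i,y_j)=3$ otherwise, and let all other distances be 2. This is a metric.

Suppose that $F$ has $Energy_1\le\epsilon$ in dimension $k$. Put $\sigma=200\epsilon$, and call a pair *accurate* if $|expans_F-1|\le\sigma$. At most $m^2/100$ pairs are inaccurate. Keep the columns $j$ with at most $m/20$ inaccurate pairs $(x_i,y_j)$. This discards at most $m/5$ columns.

By Lemma 7(1), any two kept columns $j,l$ have a row $i$ with $H_{ij}=H_{il}=1$ in which both pairs are accurate. Hence
$$\|F(y_j)-F(y_l)\|\le2+2\sigma. \tag{11}$$

For $b\in\{0,1\}$, let $I_i^b$ be the set of kept columns $j$ with $H_{ij}=b$ and $(x_i,y_j)$ accurate. Fix $j\in I_i^0$, and let $g$ be a norming functional of $F(x_i)-F(y_j)$. For every $l\in I_i^1$, accuracy and (11) give
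$$2-4\sigma=3(1-\sigma)-(1+\sigma)\le g\big(F(y_l)-F(y_j)\big)\le2+2\sigma .$$
So the affine function $\phi_{ij}(v)=1-\frac12g(v-F(y_j))$ equals 1 at $F(y_j)$. It has absolute value at most $\kappa:=2\sigma$ at $F(y_l)$ for all $l\in I^1_i$.

Set
$$D=\Big\lfloor\frac{\ln m}{6\ln(1/\kappa)}\Big\rfloor\ge1,\qquad R=\binom{k+D}D .$$
Assume for a contradiction that $R\le\kappa^{-2D}/200$. In particular $R\le m^{1/3}$.

Let $v_j\in\mathbb R^R$ list the monomials of degree at most $D$ evaluated at $F(y_j)$. For $\lambda>0$ put
$$\Sigma_i=\lambda I+\frac1m\sum_{l\in I_i^1}v_lv_l^\top,\qquad W_{ij}=100R-v_j^\top\Sigma_i^{-1}v_j .$$
The rank of $W$ is at most $R^2+1$, which is at most $c_0m$ when $\epsilon$ is small.

Taking a trace gives $\frac1m\sum_{l\in I_i^1}v_l^\top\Sigma_i^{-1}v_l\le R$. So $W_{il}\ge0$ for all but at most $m/100$ of the indices $l\in I_i^1$.

For $j\in I_i^0$, let $c$ be the coefficient vector of $\phi_{ij}^D$. Then $\langle c,v_j\rangle=1$. If $\lambda$ is small enough, then for all such $(i,j)$,
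$$c^\top\Sigma_ic\le\kappa^{2D}+\lambda\|c\|_2^2<\frac1{100R}.$$
The Cauchy–Schwarz inequality gives $v_j^\top\Sigma_i^{-1}v_j>100R$, that is, $W_{ij}<0$.

The pattern of $W$ thus differs from $H$ in at most $(\frac15+\frac1{100}+\frac1{100})m^2<m^2/4$ entries. This contradicts Lemma 7. We conclude that
$$\Big(\frac{e(k+D)}D\Big)^D\ge R>\Big(\frac{\kappa^{-2}}{200}\Big)^D .$$
Hence $k=\Omega(D/\epsilon^2)$, which is the stated bound. ∎

### D.3 Proofs of Theorem 4 and Corollary 3

The construction is a partial blow-up of a Ruzsa–Szemerédi graph [24]. Fox and Zhao [15] used such blow-ups to obstruct approximate homomorphisms.

*Proof of Theorem 4.* Let $m=|A|$ and index the rows of $H$ by $A$. Take vertices $u_{x,i},v_{x,i},w_{x,i}$ for $x\in\mathbb Z_N$ and $i\in[m]$. For each $a\in A$, join $w_{x,l}$ to all the vertices $u_{x-a,i}$ if $H_{al}=1$, and to all the vertices $v_{x+a,i}$ if $H_{al}=0$. Let $d$ be the graph distance truncated at 3.

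We claim that $d(u_{x-a,i},v_{x+a,j})=3$ for $a\in A$. These vertices are not adjacent. A common neighbor $w_{x',l}$ would give $x-a=x'-a_1$ and $x+a=x'+a_2$, with $H_{a_1l}=1$ and $H_{a_2l}=0$. Then $a_1+a_2=2a$ and $a_1\ne a_2$, which is impossible.

Suppose that $F$ has $Energy_1\le\epsilon=m/(200N)$ in dimension $k$. Call a pair inaccurate if $|expans_F-1|>1/10$. There are at most $45\epsilon N^2m^2$ inaccurate pairs.

Choose $x\in\mathbb Z_N$, and indices $i_a,j_a\in[m]$ for each $a\in A$, uniformly and independently. Call an entry $(a,l)$ *spoiled* if one of the three pairs among $u_{x-a,i_a}$, $v_{x+a,j_a}$ and $w_{x,l}$ is inaccurate.

For a uniformly random entry, these three pairs are uniformly distributed over three disjoint sets of $Nm^3$ pairs each. Here we use that $(x,a)\mapsto(x-a,x+a)$ is injective for odd $N$. So the expected fraction of spoiled entries is at most $45\epsilon N/m<1/4$. Fix a choice for which the fraction is below $1/4$.

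Form the matrix (10) using $u_{x-a,i_a}$, $v_{x+a,j_a}$ and $w_{x,l}$. It has rank at most $k+1$, and its pattern agrees with $H$ on every entry that is not spoiled. By Lemma 7, $k+1>c_0m$. ∎

*Proof of Corollary 3.* Behrend's construction [9], applied inside $[1,N/2]$, gives a progression-free $A\subseteq\mathbb Z_N$ with $|A|\ge Ne^{-c\sqrt{\ln N}}$ for an absolute constant $c$. Let $N$ be the largest odd integer with $e^{-c\sqrt{\ln N}}\ge200\epsilon$. Then $\ln N=\Theta(\log^2(1/\epsilon))$ and $\epsilon\le|A|/(200N)$. Theorem 4 gives a space on at most $3N^2$ points that requires dimension $\Omega(\epsilon N)$. ∎
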